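# Minimax rates and a conditional computational barrier for wavelet-based inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the EDR space in Li's model with $d$ predictors and a fixed number of directions. The predictors are standardized, satisfy the linearity condition and are sub-Gaussian given the response. The response has a density bounded above and below on $[0,1]$. The product of this density and the inverse regression curve lies in a Besov body $B^s_{p,\infty}$ with $p\le 2$ and $s>1/p$. We find the minimax risk up to constants, as a function of the sample size $n$, the dimension $d$ and a small signal strength $\lambda$. For $d\ge\log\log n$, a two-pass wavelet thresholding estimator attains it in polynomial time once $n$ exceeds an explicit size. When $p<2$ and the signal is weak, this size exceeds the statistically necessary one by a power of $d$. Assuming the bipartite planted clique conjecture, and for $d$ at least a power of $n$, we prove that it cannot be lowered by more than a logarithmic factor, even for standard normal predictors. No sparsity of the directions is assumed.

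## 1. Introduction

Regression on many predictors becomes tractable when the response depends on a few linear combinations of them. Li [12] expressed this through the model
$$Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),\tag{1}$$
where $X\in\mathbb R^d$, the error $\varepsilon$ is independent of $X$, and $F$ is unknown. The target is the span $\mathcal S$ of the $\beta_a$, called the effective dimension reduction (EDR) space. For standardized predictors satisfying the linearity condition, the inverse regression curve $R(y)=\mathbb E(X\mid Y=y)$ lies in $\mathcal S$. One therefore estimates $\Lambda=\mathrm{Cov}(R(Y))$ and takes its leading eigenvectors.

Li did this with slices, Zhu and Fang [19] with kernels, and Nkou and Nkiet [16] with linear wavelet estimators. For a fixed smooth model all three methods are studied at the rate $\sqrt n$, so that setting cannot show what wavelets contribute. Their known strength is the recovery of spatially inhomogeneous functions, described by Besov classes with $p<2$ [7]. Such an inverse regression curve arises when the response is informative only in a few short, unknown ranges of its values.

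For growing $d$ and fixed $N$, Lin, Li, Huang and Liu [13] and Huang, Tian and Lin [8] identified the rate $d/(n\lambda)$, where $\lambda$ bounds the $N$-th eigenvalue of $\Lambda$ from below. The second paper also explains why $\lambda$ is often very small. Their upper bounds use sliced stability conditions, under which a bounded number of slices retains a fixed share of $\Lambda$. Slicing is then both fast and optimal. Computational obstacles have been studied when the directions are sparse [17].

We replace sliced stability by a Besov condition with $p\le2$ and $s>1/p$. Under the assumptions of Section 3, three sample sizes $n_1\le n_2\le n_3$, defined in (4), then appear alongside $d/\lambda$.

- Uniformly consistent estimation is possible exactly when $n\gg d/\lambda+n_1$. Theorem 1 gives the whole minimax risk, without logarithmic losses.
- For $d\ge\log\log n$, this risk is attained in polynomial time when $n\gg d/\lambda+n_2$ (Theorem 2).
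- Under the bipartite planted clique conjecture, and for $d$ at least a power of $n$, no polynomial-time estimator is uniformly consistent when $n\log n\ll n_2$ (Theorem 3). For $N=1$, Theorem 4 is an unconditional counterpart for detection by U-statistics.
- For $N=1$ and $d\to\infty$, slicing, kernel and linear wavelet estimators whose tuning does not use the predictors fail when $n\ll n_3$ (Theorem 5).

In particular, there is a range where not knowing $F$ leaves the minimax rate unchanged and yet, under the conjecture, makes uniformly consistent estimation in polynomial time impossible.

Several ideas come from other problems. At one resolution level, the wavelet coefficients resemble a noisy rank-one matrix with one sparse and one dense factor. For the corresponding clustering problem, Jin, Ke and Wang [9] found the statistical limit and the stronger signal required by known fast methods, and [14] gives low-degree lower bounds. Screening before a spectral step goes back to Johnstone and Lu [10]. Thresholds that increase with the level were used by Lepski and Spokoiny [11] and by Cai and Low [5]. For fixed $d$, both $n_1$ and $n_2$ reduce to the detection boundary of [11]. Our selection criterion has the form of the singular subspace risk of Cai and Zhang [6]. The reduction follows the approach of Berthet and Rigollet [1], with the rejection and cloning devices of [15, 4].

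Section 2 defines the estimators, and Section 3 states the assumptions and results. Section 4 compares the three sample sizes. Section 5 contains the proofs.

## 2. Wavelet-based estimation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, all projectors are orthogonal, and $\Pi$ is the projector onto $\mathcal S$. The response has a density $f$ on $[0,1]$, and $g=fR$.

Take bounded, compactly supported father and mother wavelets, such as those of Haar or Daubechies. Periodization gives an orthonormal basis of $L^2[0,1]$, consisting of $\psi_{-1,0}=1$ and the $\psi_{jk}$ with $j\ge0$, $0\le k<2^j$. The coefficients of $g$ are the vectors
$$\theta_{jk}=\int_0^1g\,\psi_{jk}=\mathbb E[X\psi_{jk}(Y)].$$
Each of them lies in $\mathcal S$ when $R$ does. Hence $f$ need not be estimated, and the only issue is which coefficients to keep.

Let $(X_i,Y_i)$, $1\le i\le n$, be an i.i.d. sample with $n\ge8$. Form eight disjoint blocks of size $m=\lfloor n/8\rfloor$, and let $j_n$ be the largest integer with $2^{j_n}\le n/\log n$. For $\iota=(j,k)$ with $j\le j_n$, put
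$$Z^{(a)}_\iota=m^{-1/2}\sum_{i\in\text{block }a}X_i\psi_\iota(Y_i),\qquad 1\le a\le8 .$$
For a projector $P$ of rank $r$ and $0\le J\le j_n$, the retained indices are
$$I(P,J)=\Big\{(j,k):\ j\le J,\ \text{ or }\ J<j\le j_n\text{ and }Z^{(1)T}_{jk}PZ^{(2)}_{jk}\ge\kappa\sqrt r\,(j-J)\Big\}.\tag{2}$$
The constant $\kappa$ is specified in Section 5.1.

For a set $I$ of indices, let $\widehat A_I=\sum_{\iota\in I}Z^{(3)}_\iota Z^{(4)T}_\iota$. Let $\widehat\tau_I$ be its $N$-th singular value and $\widehat\Pi_I$ the projector onto its $N$ leading left singular vectors. Define
$$\Psi(\tau,I)=\frac1\tau+\frac{|I|}{\tau^2},\qquad\Psi(0,I)=\infty.\tag{3}$$
A *pass* takes a finite family $\mathcal Q$ of projectors. It minimizes $\Psi(\widehat\tau_I,I)$ over the sets $I=I(P,J)$ with $P\in\mathcal Q$ and $0\le J\le j_n$, and returns the corresponding $\widehat\Pi_I$.

The **exhaustive estimator** $\widehat\Pi^{\rm ex}$ is one pass in which $\mathcal Q$ is a $1/2$-net of the projectors of rank $N$. By the volumetric bound for orthonormal frames, we may take $|\mathcal Q|\le9^{Nd}$.

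The **two-pass estimator** $\widehat\Pi^{\rm two}$ first makes a pass with $\mathcal Q=\{\mathbf I_d\}$, which returns $\widehat\Pi^0$. It then makes a pass with $\mathcal Q=\{\widehat\Pi^0\}$, using blocks 5 to 8 in place of blocks 1 to 4. It needs $O(\log n)$ singular value decompositions and runs in polynomial time.

## 3. Assumptions and main results

Fix $N\ge1$, $G\ge3$, $L>0$, $0<p\le2$ and $s>1/p$. Put
$$\nu=\frac1p-\frac12\ge0,\qquad\sigma=s-\nu>\frac12,\qquad\gamma=2\sigma+\nu .$$

**Assumption 1.** Model (1) holds with $\dim\mathcal S=N$. Moreover $\mathbb EX=0$, $\mathrm{Cov}(X)=\mathbf I_d$ and $\mathbb E(X\mid\Pi X)=\Pi X$.

**Assumption 2.** The response takes values in $[0,1]$, where $G^{-1}\le f\le G$. For every unit vector $u$, $\mathbb E[\exp((u^TX)^2/G^2)\mid Y]\le2$.

**Assumption 3.** For every $j\ge0$, $\big(\sum_k\|\theta_{jk}\|^p\big)^{1/p}\le L2^{-j\sigma}$.

**Assumption 4.** The $N$-th largest eigenvalue of $\Lambda$ is at least $\lambda$.

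**Remark 1.** Assumption 1 gives $R(Y)=\mathbb E(\Pi X\mid Y)\in\mathcal S$. The moment bound in Assumption 2 is a dimension-free substitute for the boundedness of $X$ in [16]. For sufficiently regular wavelets, Assumption 3 describes a ball of the periodic Besov space $B^s_{p,\infty}$. We assume no smoothness of $f$ and no bound on the ratio of the nonzero eigenvalues of $\Lambda$. The estimators use $N$ and $G$, but not $s$, $p$, $L$ or $\lambda$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1 to 4. Let $\mathcal G\subset\mathcal P$ consist of those with $X\sim\mathcal N(0,\mathbf I_d)$ and $Y$ uniform. An estimator is a possibly randomized statistic whose values are projectors of rank $N$. Its risk over a class $\mathcal C$ is
$$\mathcal R(\widehat\Pi,\mathcal C)=\sup_{\mathcal C}\mathbb E\|\widehat\Pi-\Pi\|^2 .$$

The positive constants $c$, $C$ and $\lambda_0\le1$, and those implied by $\asymp$, depend only on $N,G,L,s,p$ and the wavelet. We always assume $d\ge2N$ and $0<\lambda\le\lambda_0$. Define
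$$n_1=d^{\sigma/\gamma}\lambda^{-1-\frac1{2\gamma}},\qquad n_2=d^{1/2}\lambda^{-1-\frac1{2\gamma}},\qquad n_3=d^{1/2}\lambda^{-1-\frac1{4\sigma}},\tag{4}$$
and
$$\rho=\frac d{n\lambda}+\Big(\frac{n_1}n\Big)^{\gamma/\sigma}.$$

**Theorem 1.** *We have*
$$c\min(1,\rho)\le\inf_{\widehat\Pi}\mathcal R(\widehat\Pi,\mathcal G)\le\inf_{\widehat\Pi}\mathcal R(\widehat\Pi,\mathcal P)\le C\min(1,\rho).$$
*If $d\ge\log\log n$, the upper bound is attained by $\widehat\Pi^{\rm ex}$.*

**Theorem 2.** *If $d\ge\log\log n$ and $n\ge C(d/\lambda+n_2)$, then $\mathcal R(\widehat\Pi^{\rm two},\mathcal P)\le C\rho$.*

The converse concerns running time. As is usual for reductions with continuous data, arithmetic operations, evaluations of elementary functions and of the wavelets, and uniform or normal draws each count as one step. Parameter sequences indexed by $n$ are assumed computable in polynomial time.

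In the *bipartite planted clique problem* one observes an $M_1\times M_2$ matrix of signs. Under the null hypothesis the signs are independent and fair. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then overwritten with $+1$.

**Hypothesis BPC** (Brennan and Bresler [2]). Let $M_1$ and $M_2$ lie between two positive powers of $n$, and let $k_1=o(\sqrt{M_1})$ and $k_2=o(\sqrt{M_2})$. Then no randomized polynomial-time test has both error probabilities tending to zero.

**Theorem 3.** *Assume Hypothesis BPC. Let $n\to\infty$, with $d\ge n^\epsilon$ for some fixed $\epsilon>0$ and $n\log n=o(n_2)$. Then no polynomial-time estimator satisfies $\mathcal R(\widehat\Pi,\mathcal G)\to0$.*

**Remark 2.** Hypothesis BPC is an unproved conjecture, and we do not derive it from the ordinary planted clique conjecture. Only Theorem 3 and the last assertion of Corollary 1 use it.

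The next result is an unconditional bound of the low-degree type considered in [3]. It concerns detection, and locates the obstacle at $n_2$ without a logarithm. Let $\mathbb P_0$ be the law under which $X\sim\mathcal N(0,\mathbf I_d)$ is independent of a uniform $Y$.

**Theorem 4.** *Let $N=1$, $D\ge1$ and $n\sqrt D\le c\,n_2$. Let $T$ be a sum of $\mathbb P_0$-square-integrable functions, each depending on at most $D$ observations. Then*
$$\inf_{\mathbb P\in\mathcal G}\mathbb E_{\mathbb P}T-\mathbb E_0T\le C\,\frac n{n_2}\sqrt{\mathrm{Var}_0(T)} .$$

Finally, for standardized predictors, the estimators of $\Lambda$ in [12], [19] and [16] have the form
$$\sum_{i,l}W_{il}X_iX_l^T,\tag{5}$$
where $W$ is a positive semidefinite matrix depending only on $Y_1,\dots,Y_n$.

**Theorem 5.** *Let $N=1$, and let $\widehat\beta$ be a leading unit eigenvector of (5), for any such $W\ne0$. If $d\to\infty$ and $n=o(n_3)$, then $\mathcal R(\widehat\beta\widehat\beta^T,\mathcal G)$ does not tend to zero.*

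## 4. Comparison of the methods

The three classes below all have $\sigma=1$ and allow increasingly inhomogeneous curves.

| $(s,p)$ | $n_1$ (all estimators) | $n_2$ (polynomial time) | $n_3$ (linear smoothers) |
|---|---|---|---|
| $(1,2)$ | $d^{1/2}\lambda^{-5/4}$ | $d^{1/2}\lambda^{-5/4}$ | $d^{1/2}\lambda^{-5/4}$ |
| $(3/2,1)$ | $d^{2/5}\lambda^{-6/5}$ | $d^{1/2}\lambda^{-6/5}$ | $d^{1/2}\lambda^{-5/4}$ |
| $(5/2,1/2)$ | $d^{2/7}\lambda^{-8/7}$ | $d^{1/2}\lambda^{-8/7}$ | $d^{1/2}\lambda^{-5/4}$ |

For $p<2$, thresholding improves the power of $\lambda$. Exhaustive search then improves the power of $d$, by the factor $n_2/n_1=d^{\nu/(2\gamma)}$.

**Corollary 1.** *Let $p<2$, $d\to\infty$, $\lambda=d^{-a}$ and $n\asymp d^b$, where*
$$\gamma<a\le2s,\qquad 1+a<b<\frac12+a+\frac a{2\gamma}.$$
*Then the minimax risk over $\mathcal G$ is of order $d/(n\lambda)$ and tends to zero. Under Hypothesis BPC, no polynomial-time estimator has a risk over $\mathcal G$ tending to zero.*

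Indeed, $a\le2s$ is equivalent to $n_1\le d/\lambda$, and the upper bound on $b$ gives $n\log n=o(n_2)$. The range is not empty, because $\gamma=2s-\nu$.

This difficulty comes from the unknown link. If $N=1$ and $R=h\beta_1$ with $h$ known, the single average $n^{-1}\sum_iX_ih(Y_i)$ estimates the direction with risk $O(d/(n\lambda))$.

## 5. Proofs

For $q>0$, put $H(q)=\lambda^{-1/(2\sigma)}q^{-\nu/\sigma}$. Up to constants, this is the finest resolution at which Assumption 3 allows $q$ equal coefficients to carry the energy $\lambda$. Direct computation gives
$$\frac{d\,H(n\lambda)}{(n\lambda)^2}=\Big(\frac{n_1}n\Big)^{\gamma/\sigma},\quad\frac{d\,H(n\lambda/\sqrt d)}{(n\lambda)^2}=\Big(\frac{n_2}n\Big)^{\gamma/\sigma},\quad\frac{q^2}{H(q)}=\Big(\frac{q\sqrt d}{n_2\lambda}\Big)^{\gamma/\sigma}.\tag{6}$$

### 5.1 Properties of the empirical coefficients

Regard $Z^{(a)}$ as a matrix with columns $Z^{(a)}_\iota$. Write $Z^{(a)}=\mu+\Xi^{(a)}$, where $\mu_\iota=\sqrt m\,\theta_\iota\in\mathcal S$. For a random element $\xi$ of a Euclidean space, consider the property
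$$\mathbb E\exp\langle v,\xi\rangle\le2\exp\big(K^2\langle v,v\rangle/2\big)\quad\text{for all }v.\tag{7}$$
It is preserved by linear maps of norm at most one. For matrices we use the Frobenius inner product.

**Proposition 1.** *There are a constant $K\ge1$, depending only on $G$ and the wavelet, and events $\Omega_a$ determined by block $a$, such that $\mathbb P(\Omega_a^c)\le1/n$ and $\Xi^{(a)}\mathbf 1_{\Omega_a}$ satisfies (7).*

*Proof.* Divide $[0,1]$ into $2^{j_n}$ equal intervals. Let $\Omega_a$ be the event that each contains at most $6Gn2^{-j_n}$ responses of block $a$. Chernoff's bound gives $\mathbb P(\Omega_a^c)\le n2^{-6\log n}\le1/n$.

Let $h=m^{-1/2}\sum_\iota v_\iota\psi_\iota$, so that $\int\|h\|^2=\langle v,v\rangle/m$. Expand $h$ in the orthonormal scaling functions of level $j_n+1$. These are $O(2^{j_n/2})$, each interval meets a bounded number of their supports, and each support meets a bounded number of intervals. Hence, on $\Omega_a$,
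$$\sum_{i\in\text{block }a}\|h(Y_i)\|^2\le Cn\int\|h\|^2\le C\langle v,v\rangle.\tag{8}$$

Assumption 2 gives $\|R(Y)\|\le G$ and
$$\mathbb E[e^{X^Th(Y)}\mid Y]\le\exp\big(R(Y)^Th(Y)+C\|h(Y)\|^2\big).$$
Apply the inequality $e^{t-t^2/2}\le1+t+t^2/2$, valid for all real $t$, to $t=R(Y)^Th(Y)$. With $C'=C+G^2/2$ we obtain
$$\mathbb E\exp\big(X^Th(Y)-C'\|h(Y)\|^2\big)\le\exp\big(\mathbb E[X^Th(Y)]+G^3\langle v,v\rangle/(2m)\big).$$
Now $\langle v,\Xi^{(a)}\rangle$ is the centred sum of the $X_i^Th(Y_i)$ over the block. Multiplying the last bound over the block and using (8) gives $\mathbb E[\mathbf 1_{\Omega_a}\exp\langle v,\Xi^{(a)}\rangle]\le\exp(K^2\langle v,v\rangle/2)$. The event $\Omega_a^c$ contributes at most $1$ to the left side of (7). All constants used here depend only on $G$ and the wavelet. ∎

In the proofs of the upper bounds we replace each $\Xi^{(a)}$ by $\Xi^{(a)}\mathbf 1_{\Omega_a}$. The blocks remain independent, and risks change by at most $8/n\le C\rho$. We set $K_1=12K^2$, and take $\kappa=12K_1$ in (2).

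**Proposition 2.** *If $\xi,\xi'\in\mathbb R^l$ are independent and satisfy (7), then for $y>0$*
$$\mathbb P\big(|\xi^T\xi'|>4K^2(\sqrt{ly}+y)\big)\le8e^{-y}.$$

*Proof.* Let $z$ be an independent standard normal vector. For $K^2|t|\le1/2$,
$$\mathbb Ee^{t\xi^T\xi'}\le2\,\mathbb Ee^{K^2t^2\|\xi'\|^2/2}=2\,\mathbb Ee^{Ktz^T\xi'}\le4\,\mathbb Ee^{K^4t^2\|z\|^2/2}\le4e^{K^4t^2l}.$$
Apply Markov's inequality with $|t|=K^{-2}\min(\sqrt{y/l},1/2)$. ∎

### 5.2 Preliminary lemmas

Let $\mu_I$ consist of the columns of $\mu$ indexed by $I$, and let $\tau_I$ be the $N$-th eigenvalue of $\mu_I\mu_I^T$.

**Lemma 5.1.** *Let $\mathcal F$ be a fixed family of index sets, and let $\widehat I$ minimize $\Psi(\widehat\tau_I,I)$ over $\mathcal F$. There is a random variable $\zeta\ge1$ such that*
$$\|\widehat\Pi_{\widehat I}-\Pi\|^2\le400\,\zeta\min_{I\in\mathcal F}\Psi(\tau_I,I)$$
*and $\mathbb P\big(\zeta>C(d+\log|\mathcal F|+x)\big)\le e^{-x}$ for all $x>0$.*

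*Proof.* Sets with $|I|<N$ have $\tau_I=\widehat\tau_I=0$ and may be ignored. For any other $I$, choose a projector $Q$ of rank $N$ on $\mathbb R^I$ with $\mu_IQ=\mu_I$. Then $\widehat A_I=UV^T+E$, where
$$U=\mu_I+\Xi^{(3)}_IQ,\qquad V=\mu_I+\Xi^{(4)}_IQ,\qquad E=\Xi^{(3)}_I(\mathbf I-Q)\Xi^{(4)T}_I .$$
Let $\zeta\ge1$ be the least number such that, for all these $I$,
$$\|U-\mu_I\|\le\sqrt\zeta,\qquad\|V-\mu_I\|\le\sqrt\zeta,\qquad\|E\|\le\Delta_I:=\sqrt{|I|\zeta}+\zeta .$$
Each of these norms is at most twice the maximum of the associated bilinear form over at most $9^{2d}$ pairs of unit vectors. Thus (7), Proposition 2 and a union bound give the tail bound for $\zeta$.

We next show that
$$(\sqrt{\tau_I}-\sqrt\zeta)_+^2-\Delta_I\le\widehat\tau_I\le(\sqrt{\tau_I}+\sqrt\zeta)^2+\Delta_I.\tag{9}$$
The rows of $U$ and $V$ lie in the range of $Q$. So the $N$-th singular value of $UV^T$ is at least the product of those of $U$ and $V$, which gives the left inequality. For the right one, take a unit vector $w$ in that range with $\|\mu_Iw\|^2=\tau_I$. Then $UV^T$ differs from $U(Q-ww^T)V^T$, which has rank below $N$, by $(Uw)(Vw)^T$.

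Put $\eta^2=\zeta\Psi(\widehat\tau_I,I)$, and suppose that $\eta\le1/10$. Then $\sqrt\zeta\le\eta\sqrt{\widehat\tau_I}$ and $\Delta_I\le2\eta\widehat\tau_I$. By (9), the $N$-th singular value of $U$ is at least $\sqrt{\tau_I}-\sqrt\zeta\ge\sqrt{\widehat\tau_I}/2$. If $\Pi_U$ projects onto the range of $U$, it follows that
$$\|\Pi_U-\Pi\|\le\frac{2\|(\mathbf I-\Pi)U\|}{\sqrt{\widehat\tau_I}}\le2\eta,\qquad\|\widehat\Pi_I-\Pi_U\|\le\frac{\|(\mathbf I-\Pi_U)\widehat A_I\|}{\widehat\tau_I}\le2\eta .$$
Since the loss never exceeds $1$, we have in all cases
$$\|\widehat\Pi_I-\Pi\|^2\le100\,\zeta\,\Psi(\widehat\tau_I,I).\tag{10}$$

Finally, let $I$ minimize $\Psi(\tau_I,I)$. If $\zeta\Psi(\tau_I,I)>1/100$, there is nothing to prove. Otherwise (9) gives $\widehat\tau_I\ge\tau_I/2$, so $\Psi(\widehat\tau_{\widehat I},\widehat I)\le4\Psi(\tau_I,I)$. Apply (10) to $\widehat I$. ∎

**Lemma 5.2.** *Let $n\lambda\ge C_0d$ for a sufficiently large constant $C_0$. For each $r\le d$ there is a level $J_r$, the same for all laws in $\mathcal P$, with the following property. Let $P$ be a fixed projector of rank $r$ such that $\|Pv\|\ge\|v\|/2$ on $\mathcal S$. Then, with probability at least $1-C/(n\lambda)$, the set $I=I(P,J_r)$ satisfies*
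$$\Psi(\tau_I,I)\le C\Big(\frac1{n\lambda}+\frac{H(n\lambda/\sqrt r)}{(n\lambda)^2}\Big).$$

*Proof.* We have $\int gg^T\succeq\Lambda/G$. Since $p\le2$ and $\sigma>1/2$, the levels above $j_n$ have total energy at most $C(\log n/n)^{2\sigma}\le C/n$. So the $N$-th eigenvalue of $\mu\mu^T$ is at least $m\lambda/(2G)$.

Fix $J$. For $\iota=(j,k)$ with $j>J$, let $t_\iota=\kappa\sqrt r(j-J)$. Since $\min(x^2,t)\le x^pt^{1-p/2}$, Assumption 3 gives
$$B:=\sum_{\iota:\,j>J}\min(\|\mu_\iota\|^2,t_\iota)\le Cn^{p/2}(\sqrt r)^{1-p/2}2^{-J\sigma p}=Cn\lambda\Big(\frac{H(n\lambda/\sqrt r)}{2^J}\Big)^{\sigma p}.\tag{11}$$

For a set $S$ of indices with $j>J$, put
$$D_S=\sum_{\iota\in S}Z_\iota^{(1)T}PZ^{(2)}_\iota,\qquad V_S=\sum_{\iota\in S}\|P\mu_\iota\|^2,\qquad w_S=\sum_{(j,k)\in S}(j-J).$$
The difference $D_S-V_S$ consists of two linear terms and a bilinear term in dimension $r|S|$. By (7) and Proposition 2, with probability at least $1-Ce^{-y}$,
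$$|D_S-V_S|\le V_S/4+K_1\big(\sqrt{r|S|y}+y\big).\tag{12}$$
Let $x>0$.

*The number of retained indices.* We have $\sum_Se^{-2w_S}\le\exp(\sum_{j>J}2^je^{-2(j-J)})\le\exp(2^J)$. Hence, with probability at least $1-Ce^{-x}$, (12) holds for all $S$ with $y=2w_S+2^J+x$. Apply it to the set $S$ of retained indices with $j>J$ and $\|P\mu_\iota\|^2\le t_\iota/4$. Since $|S|\le y$,
$$\tfrac{11}{16}\kappa\sqrt r\,w_S\le D_S-\tfrac54V_S\le2K_1\sqrt r\,(2w_S+2^J+x).$$
As $\kappa=12K_1$, this yields $|S|\le w_S\le2^J+x$. At most $4B$ indices with $j>J$ have $\|P\mu_\iota\|^2>t_\iota/4$. Therefore
$$|I|\le3\cdot2^J+4B+x.\tag{13}$$

*The discarded energy.* Let $S_0$ be the set of indices with $j>J$ and $\|P\mu_\iota\|^2\ge2t_\iota$. Then $|S_0|\le B/\sqrt r$, and the other indices with $j>J$ contribute at most $2B$ to $\sum\|P\mu_\iota\|^2$. With probability at least $1-Ce^{-x}$, (12) holds for all $S\subset S_0$ with $y=|S_0|+x$. For $S=S_0\setminus I$ we have $D_S\le V_S/2$, and hence $V_S\le8K_1\sqrt r\,y$. Since $\|\mu_\iota\|\le2\|P\mu_\iota\|$,
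$$\sum_{\iota\notin I}\|\mu_\iota\|^2\le C(B+\sqrt r\,x).\tag{14}$$

Take $x=c_1\sqrt{n\lambda}$, so that $\sqrt r\,x\le c_1n\lambda$. Let $J_r$ be the least $J\ge0$ with $2^J\ge C_1H(n\lambda/\sqrt r)$. If this exceeds $j_n$, take $J_r=j_n$ instead, in which case $B=0$. For $c_1$ small and $C_1$ large, (11) and (14) bound the discarded energy by $m\lambda/(4G)$. Thus $\tau_I\ge m\lambda/(4G)$. By (13), $|I|\le C(H(n\lambda/\sqrt r)+n\lambda)$. Finally, $e^{-x}\le C/(n\lambda)$. ∎

We now construct the models used in the lower bounds. Fix wavelets $\chi_1,\dots,\chi_{N-1}$ of one level $j_0$ with disjoint supports in $(1/2,1]$. Let $q\ge1$ be such that $H(q)$ exceeds a sufficiently large constant. Let $j>j_0$ be the largest integer with $2^{j\sigma}\le L(3\lambda)^{-1/2}q^{-\nu}$. Choose $M\asymp H(q)$ wavelets $\phi_1,\dots,\phi_M$ of level $j$ with disjoint supports in $[0,1/2]$.

Let $e_1,\dots,e_d$ be the canonical basis. For $\alpha\in\mathbb R^M$ and a unit vector $\beta$ orthogonal to $e_1,\dots,e_{N-1}$, put
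$$h_\alpha=\sum_l\alpha_l\phi_l,\qquad R_{\beta,\alpha}=\sqrt\lambda\sum_{a<N}\chi_ae_a+h_\alpha\beta .$$
Here $\mathcal S$ is the span of $e_1,\dots,e_{N-1},\beta$, and $\int R_{\beta,\alpha}=0$. If $\max_l\alpha_l^2\le3\lambda$, then
$$\sup_y\|R_{\beta,\alpha}(y)\|^2\le C\lambda M\le C\lambda^{1-1/(2\sigma)}.\tag{15}$$

Call $\alpha$ *admissible* if it has at most $q$ nonzero entries and $\lambda\le\|\alpha\|^2\le3\lambda$. Its $\ell_p$ norm is then at most $q^\nu\|\alpha\|\le L2^{-j\sigma}$.

Consider a density $1+u(\Pi x,y)$ with respect to $\mathbb P_0$, with $|u|\le1/2$ and the same marginals as $\mathbb P_0$. If its inverse regression curve is $R_{\beta,\alpha}$ with $\alpha$ admissible, then it defines a member of $\mathcal G$. Indeed, the conditional quantile function gives (1), and Assumption 2 holds because $\frac32(1-2/G^2)^{-1/2}\le2$. Assumptions 3 and 4 hold by construction when $\lambda_0$ is small.

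One such law is $\mathbb P_{\beta,\alpha}$, with density
$$1+\sqrt e\,\Big(\sqrt\lambda\sum_{a<N}\chi_a(y)\sin(e_a^Tx)+h_\alpha(y)\sin(\beta^Tx)\Big).\tag{16}$$
This follows from (15) and the first of the following identities, valid for unit vectors:
$$\sqrt e\,\mathbb E_0[X\sin(\beta^TX)]=\beta,\qquad e\,\mathbb E_0[\sin(\beta^TX)\sin(\beta'^TX)]=\sinh(\beta^T\beta').\tag{17}$$

We also need the location model $\mathbb Q_{\beta,\alpha}$, in which $Y$ is uniform and $X\mid Y\sim\mathcal N(R_{\beta,\alpha}(Y),\mathbf I_d)$. Its predictors are not exactly normal. The next lemma corrects this.

**Lemma 5.3.** *Let $n\to\infty$ with $1\le n\lambda\le M$.*

*(i) For admissible $\alpha$ there is $\widetilde{\mathbb P}\in\mathcal G$ with curve $R_{\beta,\alpha}$ such that the total variation distance between $\widetilde{\mathbb P}^{\otimes n}$ and $\mathbb Q_{\beta,\alpha}^{\otimes n}$ tends to zero, uniformly in $(\beta,\alpha)$.*

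*(ii) For independent uniform $Y_i$, we have $\max_l\sum_{i\le n}\phi_l(Y_i)^2\le2n$ with probability tending to one.*

*Proof.* From $n\lambda\le M\le C/\lambda$ we get $\lambda\le Cn^{-1/2}$. By (15), the quantities $\sup\|R_{\beta,\alpha}\|^2$, $n\lambda^2$ and $M/n$ are all $O(\lambda M)=O(n^{-c})$. Bernstein's inequality bounds the failure probability in (ii) by $Me^{-cn/M}$, which tends to zero.

For (i), write $R=R_{\beta,\alpha}$ and let $z$ be standard normal in $\mathcal S$. The function $u_y(z)=\exp(R(y)^Tz-\|R(y)\|^2/2)-1$ satisfies $\mathbb Eu_y=0$ and $\mathbb E[zu_y]=R(y)$. Define
$$\widetilde u_y(z)=u_y(z)\mathbf 1\{\|z\|\le\log n\}+(a_y+b_y^Tz)\mathbf 1\{\|z\|\le1\},$$
where $a_y\in\mathbb R$ and $b_y\in\mathcal S$ are the unique values for which $\widetilde u_y$ satisfies the same two identities. Gaussian tail bounds show that $|a_y|$, $\|b_y\|$ and $\|\widetilde u_y-u_y\|_{L^2}$ are $O(n^{-2})$, uniformly in $y$. Moreover $|\widetilde u_y|\le1/4$ for large $n$.

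Let $\widetilde{\mathbb P}$ have density $1+\widetilde u_y(\Pi x)-\int_0^1\widetilde u_t(\Pi x)\,dt$ with respect to $\mathbb P_0$. This density lies in $[1/2,3/2]$ and has the marginals of $\mathbb P_0$. Its curve is $R$ because $\int R=0$. Thus $\widetilde{\mathbb P}\in\mathcal G$. Using $\int R=0$ again,
$$\Big\|\int u_t\,dt\Big\|_{L^2}^2=\iint\big(e^{R(y)^TR(t)}-1\big)\,dy\,dt\le\Big(\int\|R\|^2\Big)^2\le C\lambda^2 .$$
Since $\mathbb Q_{\beta,\alpha}$ has density $1+u_y(\Pi x)$, we get $\chi^2(\mathbb Q_{\beta,\alpha}\,\|\,\widetilde{\mathbb P})\le C(\lambda^2+n^{-4})=o(1/n)$. This proves (i). ∎

### 5.3 Proof of Theorem 1

**Upper bound.** We may assume $n\lambda\ge C_0d$, since otherwise $\rho\ge1/C_0$. The net contains a projector $P$ with $\|P-\Pi\|\le1/2$. Lemma 5.2 applies to it with $r=N$. By (6), the set $I=I(P,J_N)$ satisfies $\Psi(\tau_I,I)\le C\rho/d$, except with probability $C/(n\lambda)\le C\rho$.

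Apply Lemma 5.1 conditionally on blocks 1 and 2. If $d\ge\log\log n$, then $\log|\mathcal F|\le Cd$, so the conditional mean of $\zeta$ is at most $Cd$. The risk is therefore at most $C\rho$. For smaller $d$, restrict the pass to the single level $J_N$. Again $\log|\mathcal F|\le Cd$, and the same bound holds.

**Lower bound.** Draw $\alpha$ from a prior, independent of $\beta$, under which it is admissible with probability at least $7/8$. Let $\mathbb M_\beta$ be the resulting mixture of the laws $\mathbb P_{\beta,\alpha}^{\otimes n}$. We first show that an inequality
$$\mathrm{KL}(\mathbb M_\beta\,\|\,\mathbb M_{\beta'})\le\mathcal I\,\|\beta-\beta'\|^2\quad\text{for all }\beta,\beta'\tag{18}$$
implies that the minimax risk over $\mathcal G$ is at least $c\min(1,d/\mathcal I)$.

For $\omega$ uniform on $\{-1,1\}^{d-N}$, take
$$\beta_\omega=\sqrt{1-t^2}\,e_N+\frac t{\sqrt{d-N}}\sum_i\omega_ie_{N+i},\qquad t^2=\min\Big(\frac12,\frac d{16\mathcal I}\Big).$$
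By Pinsker's inequality, neighbouring vertices give mixtures at total variation distance at most $1/2$. By Assouad's lemma [18], any estimator of $\omega$ misses on average at least a quarter of the coordinates. The event that $\alpha$ is admissible contributes at least $1/8$ to this expected fraction. If $\omega$ and $\omega'$ differ in a fraction $\vartheta$ of the coordinates, their projectors are at squared distance $1-(\beta_\omega^T\beta_{\omega'})^2\ge2t^2\vartheta$. Rounding $\widehat\Pi$ to the nearest of these projectors therefore gives $\mathcal R(\widehat\Pi,\mathcal G)\ge t^2/16$, as claimed.

First take $q=1$ and $\alpha=(\sqrt\lambda,0,\dots,0)$. The density (16) is at least $1/2$, so (17) gives
$$\chi^2(\mathbb P_{\beta,\alpha}\,\|\,\mathbb P_{\beta',\alpha})\le4\lambda\big(\sinh1-\sinh(\beta^T\beta')\big).$$
Thus (18) holds with $\mathcal I=Cn\lambda$, and the risk is at least $c\min(1,d/(n\lambda))$. By (6), this proves the theorem unless $n\lambda\ge C_2$ and $H(n\lambda)\ge C_2n\lambda$, where $C_2$ is a large constant.

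In that remaining case take $q=3n\lambda$ and $\delta=2n\lambda/M\le1/2$. Let the $\alpha_l$ be independent, equal to $\pm n^{-1/2}$ with probability $\delta/2$ each, and zero otherwise. By Chebyshev's inequality, $\alpha$ is admissible with probability at least $7/8$. By (15), (16) is a density for every value of $\alpha$.

Condition on the responses, whose law depends on neither $\beta$ nor $\alpha$. The groups of predictors whose responses fall in different supports of the $\phi_l$ are independent. The remaining predictors are independent of these groups, and their law does not involve $\beta$. With $a_i=n^{-1/2}\phi_l(Y_i)$, the $l$-th group has density
$$\mathcal L_\beta=1+\delta\sum_S\prod_{i\in S}\sqrt e\,a_i\sin(\beta^TX_i)\ge1-\delta$$
with respect to the standard normal law. Here $S$ runs over the nonempty subsets of even size of the group.

By (17), $\mathbb E_0[\mathcal L_\beta\mathcal L_{\beta'}\mid Y_1,\dots,Y_n]=1+\delta^2\Phi(\beta^T\beta')$, where $\Phi(x)=\sum_S\prod_{i\in S}(a_i^2\sinh x)$. Put $A=\sum_ia_i^2$. On $[-1,1]$ we have $|\Phi'|\le A\cosh(1)\,e^{A\sinh1}\le Ce^{2A}$. The conditional $\chi^2$ divergence for this group is therefore at most
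$$4\delta^2\big(\Phi(1)-\Phi(\beta^T\beta')\big)\le C\delta^2e^{2A}\|\beta-\beta'\|^2 .$$
The $n$ variables $a_i^2$ are independent, bounded by a constant, and have mean $1/n$. Hence $\mathbb Ee^{2A}\le C$. Summing over the groups gives (18) with $\mathcal I=CM\delta^2\le C(n\lambda)^2/H(n\lambda)$. By (6), the risk is at least $c\min(1,(n_1/n)^{\gamma/\sigma})$. ∎

### 5.4 Proof of Theorem 2

Put $\rho'=d/(n\lambda)+(n_2/n)^{\gamma/\sigma}$. The condition on $n$ makes $\rho'$ smaller than any prescribed constant. By (6), $\rho'\le d^{\nu/(2\sigma)}\rho$.

Apply Lemma 5.2 with $P=\mathbf I_d$, and then Lemma 5.1. Outside an event of probability $C/(n\lambda)$, they give $\|\widehat\Pi^0-\Pi\|^2\le C\zeta\rho'/d$. Consequently,
$$\mathbb P\big(\|\widehat\Pi^0-\Pi\|>\tfrac12\big)\le\frac C{n\lambda}+e^{-cd/\rho'}\le\frac C{n\lambda}+C\Big(\frac{\rho'}d\Big)^{1+\nu/\sigma}\le C\rho .$$
Now condition on blocks 1 to 4. If $\|\widehat\Pi^0-\Pi\|\le1/2$, Lemma 5.2 applies to the second pass with $P=\widehat\Pi^0$ and $r=N$. As in Section 5.3, the conditional risk is then at most $C\rho$. ∎

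### 5.5 Proof of Theorem 3

Suppose that a polynomial-time estimator satisfies $\mathcal R(\widehat\Pi,\mathcal G)\to0$. By Theorem 1, $n\lambda/d\to\infty$. We construct a test that contradicts Hypothesis BPC.

**Step 1: the sizes.** Put
$$t^2=\frac1{15\log n},\qquad\omega=\max\Big(\sqrt{\frac{n\log n}{n_2}},\frac1{\log n}\Big),\qquad k_1=\lceil\omega\sqrt d\rceil,$$
$$a^2=\frac{t^2k_1}{4n},\qquad q=\lceil\lambda/a^2\rceil .$$
Then $\omega\to0$. For large $n$ we have $q\ge n\lambda/\sqrt d\ge\sqrt d$ and $\lambda\le qa^2\le2\lambda$. Moreover,
$$\frac{q\sqrt d}{n_2\lambda}\le\frac{Cn\log n}{\omega n_2}\le C\omega .$$
By (6), $q^2=o(H(q))$. Use this $q$ in the construction of Section 5.2. Then $q^2=o(M)$ and, for large $n$,
$$n^\epsilon\le d\le n\lambda\le q^2\le M\le C\lambda^{-1/(2\sigma)}\le n .$$
So Lemma 5.3 applies. The sizes $M_1=d-N+1$, $M_2=M$, $k_1$ and $k_2=q$ fall under Hypothesis BPC.

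**Step 2: from signs to normal variables.** Let $\pi(z)=\min(1,\frac12e^{tz-t^2/2})$. For each entry of the sign matrix, draw standard normal variables $z$ until one is accepted. Accept with probability $\pi(z)$ if the entry is $+1$, and $1-\pi(z)$ if it is $-1$. Denote the output laws by $Q_+$ and $Q_-$.

The measure $2\pi\cdot\mathcal N(0,1)$ is bounded above by $\mathcal N(t,1)$. Its missing mass is at most $\mathbb P(tz+t^2/2>\log2)\le n^{-3}$ for large $n$. So $Q_+$ is within $n^{-3}$ of $\mathcal N(t,1)$ in total variation, and $\bar\pi=\mathbb E\pi(z)$ is within $n^{-3}$ of $1/2$. Since $\bar\pi Q_++(1-\bar\pi)Q_-=\mathcal N(0,1)$, a fair sign gives an output within $n^{-3}$ of $\mathcal N(0,1)$.

There are at most $n^2$ entries, and stopping after $n$ draws per entry adds an error $o(1)$. We may therefore treat the outputs as exactly normal.

Place $N-1$ rows of standard normal variables on top, to obtain a $d\times M$ matrix $\Gamma_0$. With a fresh standard normal matrix $\Gamma_1$, put
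$$\Gamma=(\Gamma_0+\Gamma_1)/\sqrt2,\qquad\Gamma'=(\Gamma_0-\Gamma_1)/\sqrt2 .$$
Given the planted sets, these matrices are independent, each with independent columns $\mathcal N(\sqrt{2n}\,\alpha_l\beta,\mathbf I_d)$. Under the null, $\alpha=0$. Under the alternative, $\beta$ is the normalized indicator of the planted rows, and $\alpha$ is $a$ times the indicator of the planted columns. This $\alpha$ is admissible.

**Step 3: a regression sample.** Draw independent uniform $Y_1,\dots,Y_n$. Let $V$ be the $n\times M$ matrix with entries $\phi_l(Y_i)/\sqrt{2n}$. Its columns are orthogonal, so Lemma 5.3(ii) gives $VV^T\preceq\mathbf I_n$ with probability tending to one. If this fails, accept the null. Otherwise, take a fresh $n\times d$ standard normal matrix $\Xi$, and let $X_i^T$ be the $i$-th row of
$$V\Gamma^T+(\mathbf I_n-VV^T)^{1/2}\,\Xi,$$
plus the known vector $\sqrt\lambda\sum_{b<N}\chi_b(Y_i)e_b^T$.

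Given the responses and the planted sets, the $X_i$ are independent with laws $\mathcal N(R_{\beta,\alpha}(Y_i),\mathbf I_d)$. Under the alternative, Lemma 5.3(i) shows that the sample is within $o(1)$ in total variation of an i.i.d. sample from a member of $\mathcal G$ whose EDR space contains $\beta$. This holds uniformly in the planted sets.

**Step 4: the test.** Compute $\widehat\Pi$ from this sample. Reject the null if some column $\Gamma'_l$ of $\Gamma'$ satisfies $\|\widehat\Pi\Gamma'_l\|\ge\log n$. Given the planted sets, $\widehat\Pi$ is independent of $\Gamma'$.

Under the null, each $\|\widehat\Pi\Gamma'_l\|^2$ is $\chi^2_N$ and $M\le n$. The rejection probability therefore tends to zero.

Under the alternative, $\|\widehat\Pi\beta\|\ge1/2$ with probability tending to one. For the first planted column we then have
$$\|\widehat\Pi\Gamma'_l\|\ge\tfrac12t\sqrt{k_1/2}-O_p(1)\ge c\,n^{\epsilon/4}/\log n-O_p(1).$$
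So the rejection probability tends to one. All steps take polynomial time, which contradicts Hypothesis BPC. ∎

### 5.6 Proof of Theorem 4

Take $q=\lfloor c_2n_2\lambda/\sqrt d\rfloor=\lfloor c_2\lambda^{-1/(2\gamma)}\rfloor$. By (6), for $c_2$ and then $\lambda_0$ small enough, we have $q\ge1$ and $M\ge q^2$. Form $q$ disjoint groups of $q$ indices. Independently in each group, choose one index uniformly and give it the coefficient $\pm\sqrt{\lambda/q}$ with a fair sign. Set the other coefficients to zero. This $\alpha$ is always admissible. Independently, draw $\beta$ uniformly from $\{\pm d^{-1/2}\}^d$.

Put $u_i=\sqrt e\,h_\alpha(Y_i)\sin(\beta^TX_i)$, which is centred under $\mathbb P_0$. The likelihood ratio of the sample is $\sum_S\prod_{i\in S}u_i$, summed over all $S\subset\{1,\dots,n\}$. The terms with $|S|>D$ are orthogonal to $T$.

Let $\mathcal L$ be the prior mean of the sum of the terms with $1\le|S|\le D$. The prior mean of $\mathbb E_{\mathbb P}T-\mathbb E_0T$ equals $\mathrm{Cov}_0(T,\mathcal L)$. With $(\beta',\alpha')$ an independent copy of $(\beta,\alpha)$, (17) gives
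$$\mathbb E_0\mathcal L^2=\sum_{k=1}^D\binom nk\,\mathbb E\big[\sinh^k(\beta^T\beta')\big]\,\mathbb E\big[(\alpha^T\alpha')^k\big].$$
The term $k=1$ vanishes. We have $|\alpha^T\alpha'|\le(\lambda/q)O$, where the overlap $O$ of the supports is binomial with parameters $q$ and $1/q$. Since $\mathbb Ee^O\le6$, it follows that $\mathbb EO^k\le6\,k!$. Khintchine's inequality gives $\mathbb E|\sinh(\beta^T\beta')|^k\le(2\sqrt{k/d})^k$ for $k\ge2$. Therefore
$$\mathbb E_0\mathcal L^2\le6\sum_{k=2}^D\Big(C_3\sqrt k\,\frac n{n_2}\Big)^k\le C\Big(\frac n{n_2}\Big)^2,$$
provided that $C_3\sqrt D\,n/n_2\le1/2$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 5.7 Proof of Theorem 5

Suppose that the risk tends to zero. By Theorem 1, $n\lambda/d\to\infty$. Take $q=1$, so that $M\asymp\lambda^{-1/(2\sigma)}$. The condition $n=o(n_3)$ means $n\lambda=o(\sqrt{dM})$, which now implies $n\lambda=o(M)$.

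Fix $\beta$, and let $h_\alpha=\sqrt\lambda\,\phi_l$ with $l$ uniform on $\{1,\dots,M\}$. By Lemma 5.3(i), we may work under $\mathbb Q_{\beta,\alpha}$. The $n\times d$ matrix of predictors is then $\Xi+v_l\beta^T$. Here $v_l=(\sqrt\lambda\,\phi_l(Y_i))_i$, and $\Xi$ is standard normal and independent of $l$ and the responses.

Rescale $W$ so that $\mathrm{tr}\,W^2=1$. The $v_l$ are orthogonal, and by Lemma 5.3(ii) their squared norms are all at most $2n\lambda$ with probability tending to one. On this event $\sum_l\|Wv_l\|^2\le2n\lambda$. Thus, for the random $l$,
$$\|Wv_l\|=O_p\big(\sqrt{n\lambda/M}\big)=o_p(1),\qquad v_l^TWv_l=O_p\big(n\lambda/\sqrt M\big)=o_p(\sqrt d).$$
The matrix (5), minus $(\mathrm{tr}\,W)\mathbf I_d$, therefore equals $Q+E$, where
$$Q=\Xi^TW\Xi-(\mathrm{tr}\,W)\mathbf I_d,\qquad\|E\|=o_p(\sqrt d).$$

Let $\xi=\Xi\beta$, $w=(\mathbf I-\beta\beta^T)Q\beta$ and $u=w/\|w\|$. The variable $\beta^TQ\beta$ is centred with variance $2$. Also $\|w\|^2$ is $\|W\xi\|^2$ times a $\chi^2_{d-1}$ variable. For $x>0$,
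$$\mathbb P(\|W\xi\|^2\le x)\le e\,\mathbb Ee^{-\|W\xi\|^2/x}\le e\,(1+2/x)^{-1/2}.$$
Hence $\sqrt d/\|w\|=O_p(1)$.

Put $b=W\xi/\|W\xi\|$. The vector $u$ is proportional to $(\mathbf I-\beta\beta^T)\Xi^Tb$. It follows that $\Xi u=tb+z$ for a scalar $t$, where $z\sim\mathcal N(0,\mathbf I-bb^T)$ given $W$ and $\xi$. Minimizing over $t$ gives
$$u^TQu\ge z^TWz-\mathrm{tr}\,W-\frac{(b^TWz)^2}{b^TWb}.$$
Conditionally, $z^TWz-\mathrm{tr}\,W$ has mean in $[-1,0]$ and variance at most $2$. The last fraction has mean at most $1$, because $W^2\preceq W$. So $u^TQu\ge-O_p(1)$.

Let $\ell$ be the largest eigenvalue of $Q+E$. Evaluating the quadratic form at $(\beta+u)/\sqrt2$ gives $\ell\ge\|w\|-o_p(\sqrt d)$. On the other hand,
$$\ell\,|\widehat\beta^T\beta|\le|\widehat\beta^T(Q+E)\beta|\le\|w\|\sqrt{1-(\widehat\beta^T\beta)^2}+o_p(\sqrt d).$$
Dividing by $\|w\|$ shows that the loss $1-(\widehat\beta^T\beta)^2$ is at least $1/2-o_p(1)$. This contradicts the assumption that the risk tends to zero. ∎

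## References

[1] Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. *COLT*, 2013.

[2] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[3] M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

[4] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[5] T. T. Cai, M. G. Low. Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33, 2005.

[6] T. T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 2018.

[7] D. L. Donoho, I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 1998.

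[8] D. Huang, S. Tian, Q. Lin. On the structural dimension of sliced inverse regression. arXiv:2305.04340.

[9] J. Jin, Z. T. Ke, W. Wang. Phase transitions for high dimensional clustering and related problems. *Ann. Statist.* 45, 2017.

[10] I. M. Johnstone, A. Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. *J. Amer. Statist. Assoc.* 104, 2009.

[11] O. V. Lepski, V. G. Spokoiny. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* 5, 1999.

[12] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.

[13] Q. Lin, X. Li, D. Huang, J. S. Liu. On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* 49, 2021.

[14] M. Löffler, A. S. Wein, A. S. Bandeira. Computationally efficient sparse clustering. *Information and Inference* 11, 2022.

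[15] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.* 43, 2015.

[16] E. de D. Nkou, G. M. Nkiet. Wavelet-based estimation in a semiparametric regression model. arXiv:2004.14502.

[17] K. Tan, L. Shi, Z. Yu. Sparse SIR: optimal rates and adaptive estimation. *Ann. Statist.* 48, 2020.

[18] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] L.-X. Zhu, K.-T. Fang. Asymptotics for kernel estimate of sliced inverse regression. *Ann. Statist.* 24, 1996.
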